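# A short proof of the limit theory for the gamma kernel splicing point estimator, with a corrected centring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Funke and Hirukawa locate a jump $t_0$ of a density by maximising the absolute difference of two gamma kernel estimates with smoothing parameter $b$ and shifts $\pm\Delta$. This paper gives short proofs of strong consistency and asymptotic normality of their estimator. We assume i.i.d. data, their main rate condition on $(b,\Delta)$, and a bounded density that near the search interval is a step plus a function with bounded second derivative. A logarithmic change of variable turns the kernel into a smooth perturbation of the normal density, and one elementary lemma replaces all expansions of special functions. When $t_0$ is interior to the search interval, we obtain their rate and variance with the centring $t_0-b+\{1+o(1)\}\Delta^2/(6t_0)$. Their centring $t_0-b$ is then valid if and only if $n\Delta^4/b^{1/2}\to0$, a condition that their assumptions do not imply.

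## 1. Introduction

Distributions of incomes and insurance losses are often described by one model below a threshold and another above it. If the density jumps where the two models meet, finding this splicing point is a change point problem. Funke and Hirukawa (2025), hereafter FH,¹ approach it with the gamma kernel of Chen (2000),

$$
K_x(u)=\frac{u^{x/b}e^{-u/b}}{b^{x/b+1}\Gamma(x/b+1)},\qquad u>0. \tag{1}
$$

Their main result, Theorem 3.2, asserts asymptotic normality of the resulting estimator. It rests on the strong consistency in their Theorem 3.1.

The purpose of this paper is to derive both results by a shorter route. The proof in FH, the only one known to us, uses two propositions and nine lemmata, with the proofs of the lemmata in a supplement. It relies on Stirling's formula and on approximations to the incomplete gamma, digamma and polygamma functions. We avoid all of these by writing the kernel on a logarithmic scale and never evaluating its normalising constant. A single lemma then controls all the derivatives that are needed, and one linearisation gives both theorems. Beyond calculus and basic probability, we use only Rosenthal's inequality and the Lindeberg central limit theorem.

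The argument also shows that the normality statement of FH needs a correction. They centre the estimator at $t_0-b$, but a further term $\Delta^2/(6t_0)$ can dominate the standard deviation under their assumptions. For an interior splicing point, we prove the normal limit with the corrected centring for all tuning parameters that they allow. We also determine exactly when their original statement holds, endpoints included. Our conditions, listed in Section 3.1, are weaker than those used in their proofs.

The earlier work on which we draw is of three kinds. The first concerns jump detection. Differences of kernel density estimates are used by Chu and Cheng (1996) and Couallier (1999), and derivative-based diagnostics by Gijbels et al. (1999). Local rescaling of such a criterion appears in Müller (1992). Linearising the first-order condition, as FH also do, goes back at least to Parzen (1962) in kernel estimation. Koch and Pope (1997) show in regression that the bias of a jump locator need not be negligible.

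The second concerns the gamma family. Our parametrisation is essentially that of Prentice (1974), who made the normal law a regular member of the log-gamma family. Hoffmann and Jones (2015) obtain the bias and variance of gamma kernel estimators from a normal approximation on the original scale.

The third concerns stochastic errors. Bounding a supremum through moments of a function and its derivative is a standard device, and Rosenthal-type bounds are applied to gamma kernels by Ouimet (2026). Our contribution is to combine these ideas into a short proof and to identify the second term of the centring.

Section 2 defines the estimator and describes the idea. Section 3 states the results, Section 4 concludes, and the Appendix contains all proofs.

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, and 'a.s.' means 'almost surely'. The letter $C$ denotes a constant that may change from line to line and depends on neither $n$ nor the running variables. Bounds are asserted for sufficiently large $n$.

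## 2. The argument: an informal overview

### 2.1. The splicing point estimator

Let $I_0=[\underline t,\overline t]$ with $0<\underline t<\overline t<\infty$. Near $I_0$, the density of the observations $X_1,\dots,X_n$ is modelled as

$$
f(x)=g(x)+d_0\mathbf 1\{x<t_0\},\qquad t_0\in I_0,\quad d_0\ne0, \tag{2}
$$

with $g$ smooth. Put

$$
\hat f(x):=\frac1n\sum_{i=1}^nK_x(X_i),\qquad m(x):=E\hat f(x),\qquad \hat J(x):=\hat f(x-\Delta)-\hat f(x+\Delta).
$$

The estimator $\hat t$ is any measurable maximiser of $|\hat J|$ on $I_0$.

### 2.2. A change of variables

For $t>0$, let $\varepsilon_t:=\sqrt{b/t}$ and $\sigma_t:=\sqrt{bt}$. Substitute

$$
x=t-b+\sigma_ts,\qquad u=te^{\varepsilon_tv}. \tag{3}
$$

Then $K_x(u)\,du$ becomes the probability density in $v$ proportional to

$$
\exp\left\{sv-\frac{e^{\varepsilon_tv}-1-\varepsilon_tv}{\varepsilon_t^2}\right\}.
$$

This expression is smooth in $\varepsilon_t$ at zero, where it gives the $N(s,1)$ density. The offset $-b$ in (3) absorbs the '$+1$' in the shape parameter of (1).

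Now take $t=t_0$. The diagnostic $\hat J$ is a multiple of a local average of $\hat f'$, and after rescaling it converges to $\phi(s)$ together with two derivatives. Its maximiser can therefore be treated like a sample mode. The first correction to the shape $\phi(s)$, apart from a constant, is cubic at $s=0$. Averaging this cubic term over the window $[x-\Delta,x+\Delta]$ moves the peak by about $\Delta^2/(6t_0)$.

## 3. Large-sample properties of the estimator

### 3.1. Regularity conditions

**Assumption 3.1.** The observations are i.i.d. with density $f$ on $\mathbb R_+$.

**Assumption 3.2.** The density $f$ is bounded. On some open interval $U\supset I_0$, model (2) holds and $g$ has a bounded second derivative.

**Assumption 3.3.** The nonrandom positive sequences $b$ and $\Delta$ tend to zero, and for some $\delta_1,\delta_2>0$,

$$
\frac{b^{3/4}}{\Delta}+\frac{\Delta}{b^{1/2+\delta_1}}+\frac{b^{1/2-4\delta_1}}{n^{1-\delta_2}\Delta^2}\to0. \tag{4}
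$$

FH use all three assumptions.² They also require $g$ to have a Lipschitz third derivative on $I_0$, and $\ln n/(nb^{3/2-\kappa})=O(1)$ for some $\kappa\in[0,1)$. Neither requirement is needed here.

Multiplying the third term of (4) by the square of the second gives

$$
(nb^{1/2})^{-1}=o\big(n^{-\delta_2}b^{6\delta_1}\big). \tag{5}
$$

From now on, $I_1\subset U\cap(0,\infty)$ is a fixed compact interval containing $I_0$ in its interior. We abbreviate $\varepsilon:=\varepsilon_{t_0}$ and $\sigma:=\sigma_{t_0}$.

### 3.2. Consistency

The first proposition describes the mean of $\hat f'$, both away from the jump and near it.

**Proposition 3.1.** *Under Assumptions 3.1 and 3.2, the following hold as $b\to0$.*

*(i) $|m'(t-b)|\le C/|t-t_0|$ for all $t\in I_1\setminus\{t_0\}$.*

*(ii) We have*

$$
-\sigma m'(t_0-b+\sigma s)=d_0\,\phi(s)\left(1+\frac{\varepsilon s^3}{6}\right)-\sigma g'(t_0)+\rho_b(s),
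$$

*where $\rho_b$ and each of its derivatives are $O(b)$ uniformly on compact sets.*

The second bounds the stochastic error.

**Proposition 3.2.** *Under Assumptions 3.1–3.3, for each integer $j\ge0$,*

$$
\sup_{t\in I_1}\,b^{j/2}\big|\hat f^{(j)}(t-b)-m^{(j)}(t-b)\big|=o(b^{\delta_1})\quad\text{a.s.}
$$

Together they yield Theorem 3.1 of FH, with $o$ in place of $O$.

**Theorem 3.1.** *Under Assumptions 3.1–3.3, $\hat t-t_0=o(b^{1/2+\delta_1})$ a.s.*

### 3.3. Asymptotic normality

Define

$$
r_n:=\sqrt{\frac n{b^{1/2}}},\qquad \bar f:=\frac{f(t_0^-)+f(t_0^+)}2,\qquad V_0:=\frac{3\sqrt\pi\,t_0^{1/2}}{4d_0^2}\,\bar f .
$$

Here $V_0>0$ because $d_0\neq0$. The assertion of Theorem 3.2 in FH is

$$
r_n(\hat t-t_0+b)\xrightarrow{d}N(0,V_0). \tag{6}
$$

**Theorem 3.2.** *Let Assumptions 3.1–3.3 hold.*

*(i) If $\underline t<t_0<\overline t$, there is a nonrandom sequence*

$$
t_n=t_0-b+\frac{\Delta^2}{6t_0}\{1+o(1)\}
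$$

*such that $r_n(\hat t-t_n)\xrightarrow{d}N(0,V_0)$.*

*(ii) If $\underline t<t_0<\overline t$, then (6) holds if and only if*

$$
n\Delta^4/b^{1/2}\to0. \tag{7}
$$

*(iii) If $t_0=\overline t$, then (6) holds if and only if (7) holds and $nb^{3/2}\to\infty$. If $t_0=\underline t$, then (6) fails.*

**Remark 3.1.** Since $\Delta^4=o(b^2)$, condition (7) is automatic when $nb^{3/2}=O(1)$. This covers the balanced and undersmoothed choices in Remark 3.4 of FH. For $b=n^{-\beta}$ and $\Delta=b^\alpha$, condition (7) reads $\beta(4\alpha-1/2)>1$. With their recommended $\alpha=0.7$, it becomes $\beta>10/23$.

**Remark 3.2.** The assumptions of FH do not imply (7). Take $b=n^{-1/3}$ and $\Delta=b^{0.7}$. Both of their rate conditions hold, with $\delta_1=\delta_2=0.01$ and $\kappa=0$, but $n\Delta^4/b^{1/2}=n^{7/30}$. For interior $t_0$, part (i) shows that the left side of (6) then tends to $+\infty$ in probability.

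The gap in their proof lies in the evaluation of the bias as $-b+o_p(b)$. The remainder need not vanish after multiplication by $r_n$. Their Remark 3.2 does note that the next bias term is $O(\Delta^2)$, but their theorem imposes no condition that makes it negligible.

## 4. Conclusion

On a logarithmic scale, and at design points bounded away from zero, the gamma kernel is a smooth perturbation of the normal density. Under Assumptions 3.1–3.3, this fact reduces the study of the splicing point estimator to the usual argument for a sample mode. For an interior jump, the rate and variance found by FH are confirmed. Their bias-corrected estimator $\hat t+b$ has the centred normal limit exactly when (7) holds.

## Notes

1. The copy of FH available to us lacks its title block, so the authors and bibliographic details are given from memory. Statement numbers refer to that copy.
2. FH introduce (2) for $x\in I_0$. Their proofs use it on all of $\mathbb R_+$, with $g''$ bounded there; see the first display in the proof of their Proposition 3.1. We need it only on a neighbourhood of $I_0$. Imposed on $I_0$ alone, it would not exclude a second, larger jump at an endpoint of $I_0$.

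## Appendix

### A.1 Additional notation

For $\theta\ge0$ and $1+\theta s>0$, define

$$
\psi_\theta(v):=v^2\int_0^1(1-r)e^{r\theta v}\,dr,\qquad
k_\theta(s,v):=\frac{e^{sv-\psi_\theta(v)}}{\int_{\mathbb R}e^{sw-\psi_\theta(w)}\,dw}.
$$

Thus $\psi_0(v)=v^2/2$, and $\psi_\theta(v)=(e^{\theta v}-1-\theta v)/\theta^2$ for $\theta>0$.

### A.2 The kernel on the logarithmic scale

Under (3), we have $x/b+1=\varepsilon_t^{-2}+s/\varepsilon_t$ and $u/b=\varepsilon_t^{-2}e^{\varepsilon_tv}$. Hence

$$
K_x(u)\,du\ \propto\ u^{x/b+1}e^{-u/b}\,\frac{du}u\ \propto\ e^{sv-\psi_{\varepsilon_t}(v)}\,dv .
$$

The left side has total mass one, so it equals $k_{\varepsilon_t}(s,v)\,dv$. Since $du=\sigma_te^{\varepsilon_tv}dv$, it follows that

$$
\sigma_t^{\,j}\,\partial_x^jK_x(u)=\sigma_t^{-1}e^{-\varepsilon_tv}\,\partial_s^jk_{\varepsilon_t}(s,v),\qquad j\ge0. \tag{A1}
$$

**Lemma A.1.** *For every $R>0$ and integer $j\ge0$, there are $C$ and $\theta_0\in(0,1]$ such that*

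$$
|\partial_\theta^i\partial_s^jk_\theta(s,v)|\le Ce^{-|v|}\qquad(i=0,1,2)
$$

*for $|s|\le R$, $0\le\theta\le\theta_0$ and $v\in\mathbb R$. Moreover, uniformly in $|s|\le R$ and $v\in\mathbb R$,*

$$
k_\theta(s,v)=\phi(v-s)\left\{1-\frac\theta6\,(v^3-s^3-3s)\right\}+O\big(\theta^2e^{-|v|}\big) \tag{A2}
$$

*as $\theta\to0$. Each $s$-derivative of the remainder has the same order.*

*Proof.* Put $A:=R+4$. The function $\psi_\theta$ is convex, nonnegative and zero at the origin. For small $\theta$ we have $\psi_\theta(\pm4A)\ge4A^2$, because the limit as $\theta\to0$ is $8A^2$. Convexity gives $\psi_\theta(v)\ge A|v|$ for $|v|\ge4A$, and therefore

$$
\psi_\theta(v)\ge A|v|-4A^2\qquad\text{for all }v.
$$

The integral defining $\psi_\theta$ also gives $|\partial_\theta^i\psi_\theta(v)|\le|v|^{i+2}e^{|v|}$ for $\theta\le1$. For $i\le2$, it follows that

$$
\big|\partial_\theta^i\partial_s^je^{sv-\psi_\theta(v)}\big|\le C(1+|v|)^{j+6}e^{(R+2-A)|v|}\le Ce^{-|v|}.
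$$

The denominator of $k_\theta$ may thus be differentiated under the integral sign, and these derivatives are bounded. The denominator is also bounded away from zero, as integration over $[0,1]$ shows. The quotient rule proves the first claim.

At $\theta=0$, we have $k_0(s,v)=\phi(v-s)$ and $\partial_\theta\psi_\theta(v)=v^3/6$. The third moment of $N(s,1)$ is $s^3+3s$, so $\partial_\theta\ln k_\theta=-(v^3-s^3-3s)/6$ there. Taylor's formula in $\theta$, applied to $\partial_s^jk_\theta$, gives the remaining claims. ∎

### A.3 Proof of Proposition 3.1

Lemma A.1 and boundedness of $f$ justify differentiation under the expectation. By (A1),

$$
\sigma_t^{\,j}m^{(j)}(t-b+\sigma_ts)=\int\partial_s^jk_{\varepsilon_t}(s,v)\,f(te^{\varepsilon_tv})\,dv. \tag{A3}
$$

*Proof of (i).* For $t\in I_1\setminus\{t_0\}$ and $y\in\mathbb R$,

$$
|f(te^y)-f(t)|\le C|y|/|t-t_0|.
$$

To see this, fix a sufficiently small $c>0$. If $|y|\le c|t-t_0|$, then $te^y$ and $t$ lie on the same side of $t_0$ in a fixed compact subinterval of $U$, where $g$ is Lipschitz. For larger $|y|$, boundedness of $f$ suffices.

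Take $j=1$ and $s=0$ in (A3). Because $\int\partial_sk_{\varepsilon_t}\,dv=0$, we may subtract $f(t)$ from $f(te^{\varepsilon_tv})$. Lemma A.1 then gives $\sigma_t|m'(t-b)|\le C\varepsilon_t/|t-t_0|$. Finally, $\varepsilon_t/\sigma_t=1/t$ is bounded on $I_1$.

*Proof of (ii).* Uniformly in $y\in\mathbb R$,

$$
f(t_0e^y)=g(t_0)+t_0g'(t_0)\,y+d_0\mathbf 1\{y<0\}+O(y^2).
$$

This is Taylor's formula for small $|y|$, and it follows from boundedness of $f$ otherwise. Put $y=\varepsilon v$ and substitute into (A3) with $t=t_0$ and $j=0$. Use (A2) and the identity

$$
-(v^3-s^3-3s)\,\phi(v-s)=\partial_v\big\{(v^2+sv+s^2+2)\,\phi(v-s)\big\}
$$

to obtain

$$
m(t_0-b+\sigma s)=g(t_0)+\sigma g'(t_0)\,s+d_0\left\{\Phi(-s)+\frac\varepsilon6(s^2+2)\phi(s)\right\}+O(b).
$$

Differentiation in $s$ acts only on $k_\varepsilon$. By Lemma A.1, each derivative of the remainder is therefore also $O(b)$ on compact sets. Differentiating once and using $\{(s^2+2)\phi(s)\}'=-s^3\phi(s)$ proves (ii). ∎

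### A.4 Proof of Proposition 3.2

We use the inequality of Rosenthal (1970) in the following form. If $p\ge2$ and $Y_1,\dots,Y_n$ are i.i.d. with $E|Y_1|^p<\infty$, then

$$
E\Big|\sum_{i=1}^n(Y_i-EY_i)\Big|^p\le C_p\big\{(nEY_1^2)^{p/2}+nE|Y_1|^p\big\},
$$

where $C_p$ depends only on $p$.

Fix $p>\max(2,4/\delta_2)$, and write $\xi_j(t):=b^{j/2}(\hat f-m)^{(j)}(t-b)$. Let $Y_i$ be $b^{j/2}\partial_x^jK_x(X_i)$ evaluated at $x=t-b$. By (A1) and Lemma A.1, $|Y_i|\le Cb^{-1/2}$ and $E|Y_i|\le C$, uniformly in $t\in I_1$. Hence $E|Y_i|^q\le Cb^{-(q-1)/2}$ for $q=2$ and $q=p$. Since $nb^{1/2}\to\infty$ by (5), Rosenthal's inequality gives

$$
\sup_{t\in I_1}E|\xi_j(t)|^p\le C(nb^{1/2})^{-p/2}. \tag{A4}
$$

Divide $I_1$ into intervals $B$ with lengths between $b^{1/2}$ and $2b^{1/2}$. There are $O(b^{-1/2})=O(n)$ of them. Because $\xi_j'=b^{-1/2}\xi_{j+1}$, the fundamental theorem of calculus gives

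$$
\sup_B|\xi_j|\le b^{-1/2}\int_B\big(|\xi_j|+|\xi_{j+1}|\big).
$$

By Minkowski's inequality and (A4), $E\sup_B|\xi_j|^p\le C(nb^{1/2})^{-p/2}$. Summing over $B$ and using (5), we find

$$
E\Big(b^{-\delta_1}\sup_{I_1}|\xi_j|\Big)^p\le Cn^{1-p\delta_2/2}.
$$

The right side is summable in $n$, so $b^{-\delta_1}\sup_{I_1}|\xi_j|\to0$ a.s. ∎

### A.5 Proof of Theorem 3.1

Put $x(s):=t_0-b+\sigma s$, $S:=\{s:x(s)\in I_0\}$ and $\eta:=\Delta/\sigma$. Since $\sigma\varepsilon=b$, we have $x(\varepsilon)=t_0$, so $\varepsilon\in S$. Condition (4) gives $\eta\to0$ and $b=o(\varepsilon\eta^2)$.

Let $\langle\cdot\rangle$ denote the average over $r\in[-\eta,\eta]$. Define

$$
D(s):=\frac{\sigma\hat J(x(s))}{2d_0\Delta}=-\frac\sigma{d_0}\big\langle\hat f'(x(s+r))\big\rangle,\qquad M(s):=ED(s).
$$

If $s$ lies in $S$ or in a fixed compact set, then $x(s+r)=t-b$ with $t=t_0+\sigma(s+r)\in I_1$. For $j=0,1,2$, Propositions 3.1 and 3.2 therefore give

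$$
M^{(j)}\to\phi^{(j)}\quad\text{uniformly on compact sets}, \tag{A5}
$$

$$
|M(s)|\le C/|s|\quad\text{for }s\in S,\ |s|\ge1, \tag{A6}
$$

$$
D^{(j)}-M^{(j)}=o(b^{\delta_1})\quad\text{a.s., uniformly on }S\text{ and on compact sets}. \tag{A7}
$$

We work on the event of probability one on which (A7) holds.

**Step 1: localisation.** On $[-1/2,1/2]$, the function $\phi''$ is negative and $\phi'$ changes sign at zero. By (A5) and (A7), $D$ and $M$ are eventually positive and strictly concave on this interval. They have unique critical points there, say $s^\circ$ and $s_n$ respectively, and both tend to zero. Set either point to zero when it is not so defined. Put $t^\circ:=x(s^\circ)$ and $t_n:=x(s_n)$, and note that $t_n$ is nonrandom.

Choose $R\ge1$ with $C/R<\phi(1/2)$, where $C$ is the constant in (A6). Apply (A5) for $|s|\le R$ and (A6) for $|s|>R$. Together with (A7), they give

$$
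\sup_{s\in S,\ |s|>1/2}|D(s)|\le\phi(1/2)+o(1),
$$

whereas $D(\varepsilon)\to\phi(0)$. Hence every maximiser of $|D|$ on $S$ eventually lies in $[-1/2,1/2]$. By strict concavity,

$$
\hat t\text{ is eventually the point of }I_0\text{ nearest to }t^\circ. \tag{A8}
$$

**Step 2: linearisation.** Apply the mean value theorem to $M'$ between $0$ and $s_n$, and to $D'$ between $s_n$ and $s^\circ$. At the intermediate points, both second derivatives tend to $\phi''(0)=-1/\sqrt{2\pi}$. Thus

$$
s_n=\{\sqrt{2\pi}+o(1)\}M'(0),\qquad s^\circ-s_n=\{\sqrt{2\pi}+o(1)\}D'(s_n). \tag{A9}
$$

By Proposition 3.1(ii),

$$
M'(0)=\frac1{2\eta}\left[\phi(r)\Big(1+\frac{\varepsilon r^3}6\Big)\right]_{r=-\eta}^{r=\eta}+\frac{\langle\rho_b'(r)\rangle}{d_0}=\frac{\varepsilon\eta^2}6\,\phi(\eta)+O(b).
$$

Since $b=o(\varepsilon\eta^2)$, we get $s_n=\{1+o(1)\}\varepsilon\eta^2/6$. As $\sigma\varepsilon\eta^2=\Delta^2/t_0$, this means

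$$
t_n=t_0-b+\frac{\Delta^2}{6t_0}\{1+o(1)\}. \tag{A10}
$$

Finally, $M'(s_n)=0$, so (A7) gives $D'(s_n)=o(b^{\delta_1})$. By (A8)–(A10),

$$
|\hat t-t_0|\le|t^\circ-t_0|\le b+O(\Delta^2)+o(b^{1/2+\delta_1}).
$$

Both $b$ and $\Delta$ are $o(b^{1/2+\delta_1})$ by (4), and the theorem follows. ∎

### A.6 Proof of Theorem 3.2

In view of (A9), we need the limit law of $D'(s_n)$. Put

$$
W_i:=\varepsilon^{-1}\ln(X_i/t_0),\qquad h_n(v):=\big\langle\partial_s^2k_\varepsilon(s_n+r,v)\big\rangle,\qquad Z_i:=e^{-\varepsilon W_i}h_n(W_i).
$$

By (A1),

$$
D'(s_n)=-\frac1{d_0\,n\sigma}\sum_{i=1}^nZ_i .
$$

Lemma A.1 gives $|h_n(v)|\le Ce^{-|v|}$ and $h_n(v)\to\phi''(v)$ for every $v$. For each $n$, the $Z_i$ are thus i.i.d. and bounded by $C$. They have mean zero because $M'(s_n)=0$.

The density of $W_i$ is $\sigma e^{\varepsilon v}f(t_0e^{\varepsilon v})$. Dominated convergence and the evenness of $\phi''$ give

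$$
\frac{EZ_1^2}\sigma=\int e^{-\varepsilon v}h_n(v)^2f(t_0e^{\varepsilon v})\,dv\ \to\ \bar f\int\phi''(v)^2\,dv=\frac{3\bar f}{8\sqrt\pi}.
$$

Since the $Z_i$ are bounded and $n\sigma\to\infty$, Lindeberg's condition holds. Therefore

$$
\sqrt{n\sigma}\,D'(s_n)\xrightarrow{d}N\left(0,\frac{3\bar f}{8\sqrt\pi\,d_0^2}\right).
$$

Now $r_n\sigma=t_0^{1/4}\sqrt{n\sigma}$, so (A9) and Slutsky's lemma yield

$$
T_n:=r_n(t^\circ-t_n)\xrightarrow{d}N\left(0,\ 2\pi t_0^{1/2}\cdot\frac{3\bar f}{8\sqrt\pi\,d_0^2}\right)=N(0,V_0). \tag{A11}
$$

*Proof of (i).* We have $t^\circ\to t_0$ a.s. If $t_0$ is interior, (A8) gives $\hat t=t^\circ$ eventually a.s. The claim follows from (A10) and (A11).

*Proof of (ii).* The left side of (6) eventually equals $T_n+\mu_n$ a.s., where

$$
\mu_n:=r_n(t_n-t_0+b)=\frac{1+o(1)}{6t_0}\left(\frac{n\Delta^4}{b^{1/2}}\right)^{1/2}.
$$

Because $\mu_n$ is nonrandom, $T_n+\mu_n$ has the same limit law as $T_n$ if and only if $\mu_n\to0$. This is (7).

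*Proof of (iii).* If $t_0=\underline t$, the left side of (6) is positive, so (6) fails.

If $t_0=\overline t$, then by (A8) the left side of (6) eventually equals $\min(T_n+\mu_n,\,r_nb)$ a.s. A nondegenerate normal limit forces $r_nb=(nb^{3/2})^{1/2}\to\infty$. In that case the truncation eventually has no effect on the distribution function at any fixed point, and the argument for (ii) applies. ∎
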